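# How Rare Must Mistakes Be? A Sharp Threshold for the Recency Weighted Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Recency Weighted Sampler of Aurell and Karreskog, players best respond to $k$ draws from a history discounted at rate $\beta$ and make mistakes with probability $\varepsilon$. As $\varepsilon\to0$, play concentrates on the minimal blocks that are closed under best replies to samples (minimal CURB blocks). We determine how small $\varepsilon$ must be, in the worst case over two-player games, as $\beta\to1$. For each $k\ge2$ the threshold is $\exp(-c_k/(1-\beta))$, where $c_k$ is an explicit integral between $\pi^2(k-1)/3$ and $\pi^2k/3$. Any larger constant in the exponent gives concentration in every game. With any smaller positive constant there is an open set of games whose only minimal CURB block is a strict equilibrium, and in which the invariant mass near that equilibrium tends to zero. A single game comes within any prescribed percentage of $c_k$ for all $k\geq 2$ at once. For each fixed $k$, the constant is also sharp among zero-sum games with a unique, strict equilibrium.

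**JEL:** C72, C73

**Keywords:** Learning in games, stochastic stability, recency, minimal CURB blocks, order of limits, large deviations

## 1 Introduction

Models of convention formation in the tradition of Young (1993) make predictions by letting the probability of a mistake tend to zero. Real mistakes have a positive probability. The usefulness of such a prediction therefore depends on how rare mistakes must be before it applies.

We answer this question for the *Recency Weighted Sampler* (RWS) of Aurell and Karreskog (2020). In their model each new player observes $k$ past interactions, and the chance of observing an interaction decays with its age at the geometric rate $\beta$. The effective length of memory is $N=1/(1-\beta)$.

They obtain two long-run predictions. As the error probability $\varepsilon$ vanishes, play concentrates on minimal CURB blocks (their Theorem 5). As $\beta\to1$, play in a $2\times2$ game with a unique, completely mixed equilibrium concentrates near an approximation of that equilibrium (their Theorem 6). Their concluding section combines the two limits. The first theorem holds $\beta$ fixed, however, and leaves open which pairs $(\varepsilon,\beta)$ the combination covers.

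We show that, in the worst case, $\varepsilon$ must be exponentially small in $kN$, and we find the exact exponent. Its size can be anticipated as follows. Suppose that a CURB block has just been played for the first time, and that players adopt it only when their whole sample lies in it. After $t$ consecutive adoptions the block has weight about $1-\beta^t$ in the history. The chance that both roles adopt it forever is then about
$$\prod_{t\ge1}(1-\beta^t)^{2k}=\exp\big(-(\pi^2k/3+o(1))N\big).$$
If the block is this hard to establish, while one resampled mistake can undo it, then mistakes must be about as rare as successful adoptions. Our main task is to construct games in which no substantially cheaper route to the block exists.

### 1.1 Related Literature

CURB blocks are due to Basu and Weibull (1991). Hurkens (1995) and Young (1998) prove that finite memory learning reaches the minimal ones, and Aurell and Karreskog (2020) carry this over to the RWS. The first step of our upper bound is the block-filling argument used in those works. We know of no earlier lower bound on the error rate that the RWS requires.

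That the order of the small-noise and large-population limits can matter goes back at least to Binmore, Samuelson and Vaughan (1995). Sandholm (2010) shows that it does not matter for noisy best replies in two-strategy population games. Sandholm and Staudigl (2016) describe the limit that takes noise to zero first by optimal control problems. The closest result to ours is that of Wu, Gokhale, Wang and Traulsen (2012). They show that the small-mutation approximation of Fudenberg and Imhof (2006) needs exponentially rare mutations in two-strategy coexistence games. In that setting the absorbing states are not equilibria. Here the state that is lost is a strict equilibrium, and the exponent is optimal over all finite two-player games.

The mean process of the RWS is a sampling best response dynamic (Sandholm, 2001; Oyama, Sandholm and Tercieux, 2015). It is known that small samples can destabilize strict equilibria and sustain interior states under such dynamics; see also Arigapudi, Heller and Schreiber (2025). Our introductory example uses that effect. Our main example also covers sample sizes so large that the equilibrium is asymptotically stable.

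Changes of measure and exponential drift inequalities are standard tools (Dupuis and Ellis, 1997; Hajek, 1982). The idea that a convex cost makes the diagonal an optimal path for two mutually reinforcing coordinates appears in Holroyd's (2003) work on bootstrap percolation, where a constant involving $\pi^2$ also arises.

### 1.2 Summary and Outline

Section 2 recalls the model and gives a small example in which the two limits do not commute. Section 3 defines the threshold constant, states that it suffices in every game, and introduces the *ladder games* in which it is nearly necessary. Section 4 concludes. The proofs are in the appendices and do not rely on the theorems of Aurell and Karreskog.

## 2 The Recency Weighted Sampler

### 2.1 The Dynamics

Let $G$ be a finite two-player game with strategy sets $S_1,S_2$. The state is a pair $p=(p_1,p_2)\in\Delta(S_1)\times\Delta(S_2)$. We write $p_i[X]=\sum_{s\in X}p_{i,s}$.

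In period $t$ the player in role $i$ makes $k$ independent draws from $p_{-i}(t)$. With probability $1-\varepsilon$ she plays a uniformly chosen best reply to the empirical distribution of this sample. With probability $\varepsilon$ she plays a uniformly chosen strategy. The two roles act independently given the state. If role $i$ plays $s_i(t)$, then
$$p_i(t+1)=\beta p_i(t)+(1-\beta)\vec 1_{s_i(t)},$$
where $\vec 1_s$ is the unit vector of $s$. Throughout,
$$k\ge2,\qquad h=1-\beta,\qquad N=1/h.$$

The transition kernel $P_\varepsilon$ is Feller on a compact space, so it has an invariant distribution $\mu^*_{\varepsilon,\beta}$. Aurell and Karreskog prove uniqueness for $\varepsilon>0$ and $\beta$ near one. Our bounds hold for every invariant distribution.

### 2.2 Minimal CURB Blocks

A nonempty block $C=C_1\times C_2$ is *$k$-CURB* if, for both roles, $C_i$ contains every best reply to every sample of size $k$ from $C_{-i}$. This is the notion of CURB block used by Aurell and Karreskog. In all our examples the minimal $k$-CURB block is also the minimal CURB block in the usual sense.

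Let $B_\delta(\mathscr C)$ be the set of states $p$ for which some minimal $k$-CURB block $C$ satisfies $p_i[C_i]\ge1-\delta$ for $i=1,2$.

### 2.3 Convention Formation in a Small Game

Take $k=2$ and the following game.

| | **1** | **2** | **3** |
|---|---|---|---|
| **1** | $1,\ 1$ | $1,\ -3$ | $-3,\ 0$ |
| **2** | $0,\ -3$ | $0,\ 1$ | $0,\ 0$ |

Alternating best replies lead from every pure strategy to the strict equilibrium $(\mathbf1,\mathbf1)$, which is therefore the only minimal CURB block. With $x=p_{1,1}$ and $y=1-p_{2,3}$, the mean process is
$$\dot x=(1-\varepsilon)y^2+\tfrac\varepsilon2-x,\qquad \dot y=(1-\varepsilon)\big(x^2+(1-x)^2\big)+\tfrac{2\varepsilon}3-y.$$

Let $\varepsilon>0$. Eliminating $y$ from the rest point equations gives $x=F(x)$, with $F$ convex, $F(0)>0$ and $F(1)<1$. So there is exactly one rest point. The divergence is $-2$, and the Poincaré–Bendixson theorem shows that all trajectories converge to it.

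As $\beta\to1$, limit points of the invariant distributions are invariant for the mean process (Benaïm, 1998). Hence $(x,y)$ concentrates at the rest point. As $\varepsilon\to0$, that point tends to approximately $(0.32,0.57)$, far from the minimal CURB block.

In this example the failure comes from the small sample, which makes the equilibrium unstable. We show next that it can occur at every sample size, and how small $\varepsilon$ must be to prevent it.

## 3 Main Results

### 3.1 An Error Rate That Suffices in Every Game

For $0<x<1$, let $\theta_k(x)$ be the unique positive solution of
$$1+x^k(e^\theta-1)=e^{\theta x},\tag{1}$$
and define
$$c_k=2\int_0^1\theta_k(x)\,dx.$$
Appendix A shows that
$$\frac{\pi^2}{3}(k-1)<c_k<\frac{\pi^2}{3}k.\tag{2}$$

**Theorem 1.** *Fix a finite two-player game, $k\ge2$, $\delta>0$ and $c>c_k$. For all $\beta$ sufficiently close to one and all $\varepsilon\in(0,1]$,*
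$$\mu^*_{\varepsilon,\beta}\big(B_\delta(\mathscr C)\big)\ge1-\varepsilon e^{cN}.$$
*For the same $\beta$ and $\varepsilon=0$, the expected total number of periods outside $B_\delta(\mathscr C)$ is at most $e^{cN}$ from every initial state.*

The exponent $c_k$ depends neither on the payoffs nor on the size of the game.

### 3.2 Ladder Games

Let both roles have the strategy set $S=S^0\cup\{1,\dots,L\}$, a disjoint union with $S^0\neq\emptyset$ and $L\ge2$. We call $S^0$ the *ground* and $1,\dots,L$ the *rungs*. The *trigger sets*
$$T_1=S^0,\qquad T_j=\{j-1\}\quad(1<j<L),\qquad T_L=\{L-1,L\}$$
partition $S$.

**Definition 2.** The game is an *$(L,\alpha)$-ladder for sample size $k$* if the following conditions hold.

* **(L1)** For either role, rung $j$ is a best reply to a sample only if at least $(1-\alpha)k$ of the draws lie in $T_j$.
* **(L2)** Each pure strategy has a unique best reply, the same for both roles. Iterated best replies lead from every strategy to $L$, and $L$ is the best reply to itself.

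By (L2), $(L,L)$ is a strict equilibrium and the only pure equilibrium. It belongs to every CURB block and every $k$-CURB block, so it is the only minimal block of either kind.

The basic example is the symmetric game with $S^0=\{0\}$ and payoffs
$$u(0,s)=1-\alpha/2,\qquad u(j,s)=\mathbf 1\{s\in T_j\}\quad(1\le j\le L).\tag{3}$$
Here $(L,L)$ gives both players the highest payoff in the game. If $k>2/\alpha$, a single deviating draw does not change the best reply to $L$. The equilibrium is then asymptotically stable under the mistake-free mean process.

**Proposition 3.** *Let $L\ge2$ and $0<\alpha<1/3$.*

1. *Every game whose payoffs all differ from (3) by less than $\alpha/4$ is an $(L,\alpha)$-ladder for every $k\ge2$.*
2. *For each $k\ge2$ there is a symmetric zero-sum $(L,\alpha)$-ladder for sample size $k$. Its only Nash equilibrium is $(L,L)$.*

### 3.3 The Matching Lower Bound

**Theorem 4.** *For every $\eta\in(0,1)$ there are $L\geq 2$, $\alpha\in(0,1/3)$ and $\delta,a>0$, depending only on $\eta$, with the following property. Fix any $k\ge2$ and any $(L,\alpha)$-ladder for sample size $k$. Then, for all $\beta$ sufficiently close to one:*

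1. *If $e^{-(1-\eta)c_kN}\le\varepsilon\le\alpha^k$, then*
$$\mu^*_{\varepsilon,\beta}\big(p_{1,L}+p_{2,L}\ge\eta\big)\le e^{-aN}.$$
2. *If $0\le\varepsilon\le\alpha^k$ and both initial histories are supported on the ground, then the probability of visiting $B_\delta(\mathscr C)$ within $e^{(1-\eta)c_kN}$ periods is at most $e^{-aN}$.*

In the first range the equilibrium strategy is nearly absent from the history. By the second part, lowering the error rate further does not make the equilibrium appear within a shorter horizon.

The proof cuts the ladder at each rung. The weight above a cut grows only through nearly unanimous samples, apart from an inflow caused by the weight just below the cut. Those weights sum to at most one for each role, so the average inflow is of order $1/L$. We build a function that measures the cost of growth above one cut and average it over all cuts.

**Corollary 5.** *Fix $k\ge2$ and $c>0$, and let $\beta\to1$ with $\varepsilon=e^{-c/(1-\beta)}$.*

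1. *If $c>c_k$, then $\mu^*_{\varepsilon,\beta}(B_\delta(\mathscr C))\to1$ for every finite two-player game and every $\delta>0$.*
2. *If $c<c_k$, then $\mu^*_{\varepsilon,\beta}(B_{1/2}(\mathscr C))\to0$ in a nonempty open set of games, and in a zero-sum game with a unique, strict equilibrium.*

The first part follows from Theorem 1 with a constant between $c_k$ and $c$. The second follows from Proposition 3 and Theorem 4 with $\eta=1-c/c_k$. In the games of Theorem 4 the iterated limits are also opposite:
$$\lim_{\beta\to1}\lim_{\varepsilon\to0}\mu^*_{\varepsilon,\beta}\big(B_{1/2}(\mathscr C)\big)=1,\qquad \lim_{\varepsilon\to0}\lim_{\beta\to1}\mu^*_{\varepsilon,\beta}\big(B_{1/2}(\mathscr C)\big)=0.$$

## 4 Conclusions and Outlook

Long memory lets the RWS settle on mixed conventions, but it also makes the minimal CURB prediction very demanding. As a statement about all games, that prediction extends to the joint limit exactly as far as the exponent $c_k$. Restricting attention to generic games, or to games in which all alternating best-reply paths reach a strict equilibrium, does not improve the exponent. Larger samples make the requirement more severe.

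For a sense of scale, the Matching Pennies simulation of Aurell and Karreskog uses $k=20$ and $\beta=0.999$. At these values $e^{-c_kN}<10^{-27000}$. This figure is only illustrative, since our theorems are asymptotic and the required closeness of $\beta$ to one depends on the game and on $k$.

Some questions remain. Our ladders grow as $\eta\to0$, and we do not know the best exponent for games of a given size. We have not treated the critical case $c=c_k$. We have also not identified the convention that replaces the equilibrium in a ladder game.

## Appendix A. The Basic Properties of the Threshold

Write $\theta=\theta_k$. For $x,w\ge0$ put
$$\Lambda(x,w)=\log\big(1+x^k(e^w-1)\big).$$
For $x\le1$ this is the logarithmic moment generating function of a Bernoulli variable with mean $x^k$. Let
$$\ell(x)=\frac{\log(1/x)}{1-x},\qquad I(x)=\int_0^x\ell.$$
With $\ell(1)=1$, the function $\ell$ is smooth, positive and decreasing on $(0,\infty)$. Also $I(1)=\pi^2/6$ and $I(0+)=0$.

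**Lemma 6.** *Let $k\ge2$.*

* **(a)** *For $0<x<1$, equation (1) has exactly one positive solution, and $\Lambda(x,w)<wx$ for $0<w<\theta(x)$.*
* **(b)** *We have $(k-1)\ell<\theta<k\ell$ on $(0,1)$, and $\theta$ extends smoothly to $x=1$. In particular, (2) holds.*
* **(c)** *The function $\theta$ is decreasing and convex.*
* **(d)** *For $a,\tau\in(0,1/4]$ there is $\gamma>0$, independent of $k$, such that $\Lambda(x,w)\le wx-\gamma k$ whenever $\tau\le x\le1-\tau$ and $k/4\le w\le(1-a)\theta(x)$.*
* **(e)** *For all $x,w\geq 0$, we have $0\le\partial_x\Lambda(x,w)\le ke^{w/k}$.*

*Proof.* (a) The function $w\mapsto\Lambda(x,w)-wx$ is strictly convex, vanishes at zero with slope $x^k-x<0$, and tends to infinity.

(b) Let $\phi(t)=\log\int_0^1e^{ts}ds=\log((e^t-1)/t)$. Then $0<\phi'<1$ and $\phi''>0$. Equation (1) reads $\phi(\theta)-\phi(\theta x)=(k-1)\log(1/x)$, or
$$\theta\int_0^1\phi'\big(\theta(x+s(1-x))\big)\,ds=(k-1)\ell(x).$$
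For every $x>0$ the left side has positive derivative in $\theta$ and increases from $0$ to $\infty$. The implicit function theorem gives smoothness, including at $x=1$, and $\phi'<1$ gives the lower bound. For $x<1$, equation (1) implies $x^ke^\theta<e^{\theta x}$, which is the upper bound.

(c) Let $g(t)=\log(e^t-1)-k\log t$ for $t>0$. Then $g''=\phi''+(k-1)/t^2>0$, and $g$ tends to infinity at both ends. Let $t_*$ be its minimizer. Moreover,
$$4g'''(2v)=\frac{\cosh v}{\sinh^3v}-\frac k{v^3}<0.$$
Here we used Lazarević's inequality $v^3\cosh v\le\sinh^3v$, which follows by comparing Taylor coefficients. Thus $g''$ is decreasing.

Equation (1) says that $g(s)=g(\theta)$ for $s=\theta x$, so $s<t_*<\theta$. Regard $s$ as a function of $\theta\in(t_*,\infty)$. Then
$$s'=\frac{g'(\theta)}{g'(s)}<0,\qquad s''=\frac{g'(\theta)^2}{|g'(s)|}\left(\frac{g''(s)}{g'(s)^2}-\frac{g''(\theta)}{g'(\theta)^2}\right).$$
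Put $d=g(\theta)-g(t_*)$. Since $g''$ is decreasing,
$$g'(s)^2=2\int_s^{t_*}g''|g'|\le2d\,g''(s),\qquad g'(\theta)^2=2\int_{t_*}^\theta g''g'\ge2d\,g''(\theta).$$
Hence $s''\ge0$. So $x=s(\theta)\cdot\theta^{-1}$ is a product of positive, decreasing, convex functions. It is therefore decreasing and convex, and so is its inverse.

(d) We have $\Lambda(x,w)\le\log2+\max\{0,w+k\log x\}$. By (b), $w(1-x)\le(1-a)k\log(1/x)$. Therefore
$$\Lambda(x,w)-wx\le\log2+\max\{-k\tau/4,\ ak\log x\}\le\log2-a\tau k.$$
This settles all $k\ge2\log2/(a\tau)$. For each of the finitely many remaining $k$, use (a) and compactness.

(e) With $y=x(e^w-1)^{1/k}$, the derivative equals $k(e^w-1)^{1/k}y^{k-1}/(1+y^k)$, and $y^{k-1}\le 1+y^k$. ∎

We will also use the estimate
$$\prod_{t=1}^n(1-\beta^t)\ge\exp\left(\int_0^n\log(1-\beta^t)\,dt\right)\ge e^{-N I(1-\beta^n)}.\tag{4}$$
The second inequality follows by substituting $x=1-\beta^t$ and using $\log(1/\beta)\ge h$.

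## Appendix B. Proof of Theorem 1

For a block $C$, let $y_C(p)=\sum_i(1-p_i[C_i])$. Let $\mathcal D$ be the set of states with $y_C(p)\le h/(2k)$ for some minimal $k$-CURB block $C$. For large $N$ we have $\mathcal D\subset B_\delta(\mathscr C)$.

### B.1 Reaching a Minimal CURB Block

**Lemma 7.** *Let $c'>c_k$ and $\varepsilon=0$. For large $N$ and every initial state, the process visits $\mathcal D$ within $N^2$ periods with probability at least $e^{-c'N}$.*

*Proof.* Fix $b\in(0,1/4)$ with $c_k+2kI(b)+8kb<c'$.

*Step 1. Playing a minimal block once.* Let $m=|S_1|+|S_2|$, and let $F(t)$ be the block of strategies played in periods $0,\dots,t-1$. For $1\le t\le m$ and large $N$, each of these strategies has weight at least $h/2$ at time $t$.

If $F(t)$ is not $k$-CURB, some sample from it has a best reply outside it. The block then grows in period $t$ with probability at least $(h/2)^k/m$. So, with probability at least $((h/2)^k/m)^m$, the block $F(t)$ is $k$-CURB at some time $t\le m$.

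At the first such time, choose a minimal $k$-CURB block $C\subset F(t)$ and put $x_i=p_i[C_i]$. Then $x_i\ge h/2$. In every subsequent period, the roles play in $C$ independently given the state, role $i$ with probability at least $x_{-i}^k$.

*Step 2. Reaching weight $b$.* Let $n$ be the least integer with $1-\beta^n\ge b$. By (4), both roles play in $C$ during the next $n$ periods with probability at least
$$(h/2)^{2k}\prod_{t=1}^{n-1}(1-\beta^t)^{2k}\ge(h/2)^{2k}e^{-2kI(b)N}.$$
After this, $x_1,x_2\ge b$.

*Step 3. From weight $b$ to weight $1-2b$.* Restart the clock. By monotone coupling, $x(t)$ dominates the chain
$$z_i(t+1)=\beta z_i(t)+h\xi_i(t),\qquad z(0)=(b,b),$$
where the $\xi_i(t)$ are conditionally independent Bernoulli variables with means $z_{-i}(t)^k$.

Let $\nu(x)=\partial_w\Lambda(x,\theta(x))$. By the proof of Lemma 6(a), $x<\nu(x)<1$. The solution of $\dot\varphi=\nu(\varphi)-\varphi$ with $\varphi(0)=b$ thus reaches $1-b$ at a finite time $t_1$. Put $n_1=\lfloor t_1N\rfloor$.

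Let $\mathbb P$ be the law of $(\xi(t))_{t<n_1}$. Let $\mathbb Q$ be the law under which all $\xi_i(t)$ are independent with means $\nu(\varphi(th))$. Under $\mathbb Q$, uniformly in $t\le n_1$, the variable $z_i(t)$ has mean $\varphi(th)+O(h)$ and variance at most $h$. Hence the event
$$\mathcal E=\{z_1(n_1),z_2(n_1)\ge1-2b\}$$
satisfies $\mathbb Q(\mathcal E)\to1$.

Every $z_i(t)$ lies in $[b\beta^{n_1},1-(1-b)\beta^{n_1}]$. For large $N$ this interval is contained in a fixed compact subset of $(0,1)$, and the Bernoulli relative entropy $\mathrm{kl}$ is Lipschitz on compact subsets of $(0,1)^2$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{t<n_1}\sum_i\mathbb E_{\mathbb Q}\,\mathrm{kl}\big(\nu(\varphi(th))\,\|\,z_{-i}(t)^k\big)=2N\int_0^{t_1}\mathrm{kl}\big(\nu(\varphi)\|\varphi^k\big)dt+o(N).$$
Since $\nu(\varphi)$ is the exponential tilt of $\varphi^k$ by $\theta(\varphi)$, the integrand equals
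$$\theta(\varphi)\nu(\varphi)-\Lambda(\varphi,\theta(\varphi))=\theta(\varphi)\dot\varphi.$$
Thus $\mathrm{KL}(\mathbb Q\|\mathbb P)\le(c_k+o(1))N$. The entropy inequality $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ now gives $\mathbb P(\mathcal E)\ge e^{-(c_k+o(1))N}$.

*Step 4. Entering $\mathcal D$.* Once $x_1,x_2\ge1-2b$, both roles play in $C$ forever with probability at least
$$\prod_{t\ge0}(1-2b\beta^t)^{2k}\ge e^{-8kbN}.$$
On this event the state enters $\mathcal D$ within $O(N\log N)$ periods. Multiplying the four probabilities proves the lemma. ∎

### B.2 The Invariant Distribution

Choose $c'\in(c_k,c)$ and first let $\varepsilon=0$. By Lemma 7, the expected time to reach $\mathcal D$ is at most $N^2e^{c'N}$ from every state.

From a state in $\mathcal D$, with associated block $C$, the probability of ever playing outside $C$ is at most $\sum_{t\geq 0}k\beta^ty_C(p)\le1/2$. Without such a play the state stays in $\mathcal D$. The expected number of excursions outside $\mathcal D$ is therefore at most two, and
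$$\sum_{t\ge0}P_0^t(p,\mathcal D^c)\le2N^2e^{c'N}\quad\text{for every }p.\tag{5}$$
This proves the second assertion of the theorem.

Now let $\varepsilon>0$ and put $\bar\varepsilon=1-(1-\varepsilon)^2\le2\varepsilon$. Write $P_\varepsilon=(1-\bar\varepsilon)P_0+\bar\varepsilon P'$, where $P'$ is the kernel conditional on at least one mistake. Iterating the invariance equation gives
$$\mu^*_{\varepsilon,\beta}=\bar\varepsilon\sum_{t\ge0}(1-\bar\varepsilon)^t\,\mu^*_{\varepsilon,\beta}P'P_0^t.$$
By (5), $\mu^*_{\varepsilon,\beta}(\mathcal D^c)\le4\varepsilon N^2e^{c'N}\le\varepsilon e^{cN}$ for large $N$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Choice of Constants

Choose $a\in(0,1/16]$ with
$$13a+4I(8a)\le\eta/2.\tag{6}$$
Put
$$A=\ell(a),\qquad \tau=\min\{a/(8A),\ e^{-A}/16\},\qquad\delta=3\tau.$$
Since $A\geq 1$, we have $\tau\le1/128$. Take $\gamma\le a/8$ as in Lemma 6(d), and let $\kappa=\gamma\tau/4$.

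The number $\rho=\alpha^{-\alpha}(1+\alpha)+\alpha-1$ tends to zero with $\alpha$. Choose $L$ large and $\alpha$ small, so that
$$2e^A(1/L+\rho)\le\kappa/8.\tag{7}$$
In particular $1/L\le\tau$ and $\alpha\le\rho\le\tau/2$. None of these constants depends on $k$.

Now fix $k\geq 2$ and an $(L,\alpha)$-ladder for sample size $k$, and let $0\le\varepsilon\le\alpha^k$. Every requirement below that $N$ be large is uniform in $\varepsilon$.

For every state $p$ and every set $J$ of rungs, the next play $s=(s_1,s_2)$ satisfies
$$\mathbb P_p(s_i\in J)\le(x+\rho)^k,\qquad\text{where }x=\sum_{j\in J}p_{-i}[T_j].\tag{8}$$
To see this, let $Y$ count the draws outside $\bigcup_{j\in J}T_j$. By (L1), playing in $J$ requires a mistake or $Y\le\alpha k$. Markov's inequality for $\alpha^Y$ gives
$$\mathbb P_p(s_i\in J)\le\alpha^k+\alpha^{-\alpha k}(x+\alpha)^k\le\big(\alpha+\alpha^{-\alpha}(x+\alpha)\big)^k\le(x+\rho)^k.$$

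### C.2 The Lyapunov Function

On $[0,1]$ define
$$\psi(x)=(1-a-ax)\,\theta\big(a+(1-a)x\big).$$
By Lemma 6(b,c), $\psi$ is smooth, decreasing and convex. Since $k/2\le\theta\le kA$ on $[a,1]$,
$$k/4\le\psi\le kA,\qquad-\psi'\ge ak/2,\qquad\psi\le(1-a)\theta\ \text{ on }(0,1].$$
The number $\bar c=2\int_0^1\psi$ satisfies
$$\bar c\ge(1-2a)\big(c_k-2kI(a)\big)\ge c_k-k\big(7a+2I(a)\big).\tag{9}$$

Define a symmetric function $W$ on $[0,1]^2$ by
$$W(z_1,z_2)=2\int_0^{z_1}\psi-(z_1-z_2)\psi(z_1)\qquad\text{for }z_1\ge z_2.$$
Then $W(0,0)=0$ and $W(1,1)=\bar c$. For $z_1\ge z_2$ the partial derivatives are
$$w_1=\psi(z_1)+(z_2-z_1)\psi'(z_1),\qquad w_2=\psi(z_1).$$
They agree on the diagonal, so $W$ is $C^1$. Convexity gives $w_1\le\psi(z_2)$. Thus, on the whole square,
$$k/4\le w_i\le\psi(z_{-i})\le kA,\qquad(w_1-w_2)(z_1-z_2)\ge\frac{ak}2(z_1-z_2)^2.\tag{10}$$

For each *cut* $j=1,\dots,L$, put $z_i^j=p_i[\{j,\dots,L\}]$, and set $z_i^0=1$. Define
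$$U(p)=\frac1L\sum_{j=1}^LW(z^j),\qquad R(p)=\frac12\sum_{i=1}^2\sum_{j=1}^Lp_i[T_j]^2,\qquad V=U+\kappa kR.$$
Note that $0\le R\le1$. The term $R$ will supply a negative drift at nearly pure states partway up the ladder. Put
$$v_0=ak,\qquad v_1=\bar c-ak.$$
Since $\bar c\ge k/2$, we have $v_1>2v_0$. Call cut $j$ *active* if $\max_iz_i^j\ge\tau$.

**Lemma 8.**

* **(a)** $V\ge\frac k4(p_{1,L}+p_{2,L})$.
* **(b)** *If $p_i[T_L]\ge1-3\tau$ for both roles, then $V\ge v_1$.*
* **(c)** *If $V\ge v_1$, then $p_i[S^0]<8a$ for both roles.*
* **(d)** *If $V\ge v_0$, then at least $\tau L$ cuts are active.*

*Proof.* We use the bounds $k/4\le w_i\le kA$. Part (a) follows from $z_i^j\ge p_{i,L}$.

In (b), $W(z^j)\ge\bar c-6kA\tau$ for $j<L$, and $W(z^L)\ge\bar c-2kA$. So $U\ge\bar c-8kA\tau\ge v_1$.

For (c), if $p_i[S^0]\ge8a$ for some role, then $z_i^j\le1-8a$ at every cut. Hence $V\le\bar c-2ak+\kappa k<v_1$.

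For (d), $W(z^j)$ is at most $2kA\tau$ at inactive cuts and at most $2kA$ at active ones. Fewer than $\tau L$ active cuts would give $V\le4kA\tau+\kappa k<v_0$. ∎

### C.3 The Drift Inequality

For a $C^1$ function $F$ of the state, write
$$H_F(p)=\log\mathbb E_p\exp\big(\nabla F(p)\cdot(\vec1_s-p)\big),\qquad \vec 1_s=(\vec 1_{s_1},\vec 1_{s_2}).$$

**Lemma 9.** *If $v_0\le V(p)<v_1$, then $H_V(p)\le-\kappa k/8$.*

*Proof.* Call cut $j$ *full* if $z_1^j,z_2^j>1-\tau$. Call role $i$ *diffuse* if $p_i[T_j]\le1-3\tau$ for every $j$.

*Step 1. One cut.* Fix $j$, and let $H_j$ be $H_F(p)$ for $F=W(z^j)$. Write $z=z^j$, $w=\nabla W(z)$ and $r_i=\mathbb P_p(s_i\in\{j,\dots,L\})^{1/k}$. By independence of the roles,
$$H_j=\sum_i\big(\Lambda(r_i,w_i)-w_iz_i\big)=\sum_i\big(\Lambda(r_i,w_i)-w_iz_{-i}\big)-(w_1-w_2)(z_1-z_2).\tag{11}$$
By (8), $r_i\le z_{-i}^{j-1}+\rho$. Lemma 6(e) gives
$$\Lambda(r_i,w_i)\le\Lambda(z_{-i},w_i)+\zeta_i^j,\qquad\zeta_i^j=ke^A\big(z_{-i}^{j-1}-z_{-i}^j+\rho\big)\geq 0.$$
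By (10) and Lemma 6(a), $\Lambda(z_{-i},w_i)\le w_iz_{-i}$; for $z_{-i}\in\{0,1\}$ this holds with equality. Hence
$$H_j\le\zeta_1^j+\zeta_2^j.\tag{12}$$

*Step 2. A strict gain.* We claim that $\gamma k$ may be subtracted from the right side of (12) in each of the following cases.

(i) Some coordinate of $z$ lies in $[\tau,1-\tau]$. This follows from Lemma 6(d) and (10).

(ii) One coordinate exceeds $1-\tau$ and the other is below $\tau$. By (10), the product subtracted in (11) is then at least $ak/8\ge\gamma k$.

(iii) The cut is full and some role, say $-i$, is diffuse. Split the rungs into two sets whose trigger sets have $p_{-i}$-weights $x$ and $1-x$, both at least $3\tau$. To do so, take a single trigger set of weight at least $3\tau$ if there is one. Otherwise, add trigger sets until their total weight first reaches $3\tau$; that total is below $6\tau$.

By (8), $r_i^k\le(x+\rho)^k+(1-x+\rho)^k$. Since $k\ge2$,
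$$r_i\le\sqrt{x^2+(1-x)^2}+2\rho\le1-x(1-x)+\tau\le1-\tau.$$
Also $w_i\le\psi(z_{-i})\le(1-a)\theta(1-\tau)$. Lemma 6(d) gives
$$\Lambda(r_i,w_i)\le\Lambda(1-\tau,w_i)\le w_i(1-\tau)-\gamma k\le w_iz_{-i}-\gamma k.$$
Using this in (11) proves the claim.

*Step 3. Averaging over cuts.* The differences in $\zeta_i^j$ telescope. Hölder's inequality, (12) and (7) give
$$H_U\le\frac1L\sum_jH_j\le2ke^A(1/L+\rho)\le\kappa k/8.\tag{13}$$
Next, $\nabla R\cdot(\vec1_s-p)=\Delta_1+\Delta_2$, where
$$\Delta_i=p_i[T(s_i)]-\sum_jp_i[T_j]^2\le1$$
and $T(s_i)$ is the trigger set containing $s_i$.

Suppose that some role is diffuse or that no cut is full. Then Step 2 applies to every active cut. By Lemma 8(d),
$$H_V\le H_U+2\kappa k\le\kappa k/8-\gamma\tau k+2\kappa k\le-\kappa k/8.$$

*Step 4. Nearly pure states.* In the remaining case some cut is full, and there are indices $j_1,j_2$ with $p_i[T_{j_i}]>1-3\tau$. The full cut implies $p_i[S^0]<\tau$, so $j_1,j_2\ne1$. We may assume $j_1\le j_2$. Since $V<v_1$, Lemma 8(b) gives $j_1<L$.

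Thus $T_{j_1}$ consists of the single rung $m=j_1-1$. As $m\ne j_2$, we have $p_2[T_m]<3\tau$. By (8),
$$\mathbb P_p(s_1=m)\le(4\tau)^k\le4^{-k}e^{-kA}.$$

Let $\widetilde{\mathbb P}$ be the law of $s$ with density proportional to $\exp(\nabla U\cdot(\vec1_s-p))$ with respect to $\mathbb P_p$. Up to normalization, this density is a product of one factor for each role, and by (10) each factor lies in $[1,e^{kA}]$. Hence $\widetilde{\mathbb P}(s_1=m)\le4^{-k}$.

Both $\Delta_i$ are at most $1-(1-3\tau)^2\le6\tau$, and $\Delta_1\le9\tau-1$ unless $s_1=m$. So $\Delta_1+\Delta_2\le15\tau-1+\mathbf 1\{s_1=m\}$. It follows that
$$\begin{aligned}H_V-H_U=\log\widetilde{\mathbb E}\,e^{\kappa k(\Delta_1+\Delta_2)}&\le\kappa k(15\tau-1)+4^{-k}(e^{\kappa k}-1)\\&\le\kappa k\big(15\tau-1+(e/4)^k\big)\le-\kappa k/4.\end{aligned}$$
Together with (13), this proves the lemma. ∎

### C.4 Leaving the Equilibrium

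**Lemma 10.** *For large $N$, from every state with $V\ge v_1$, the process enters $\{V<v_1\}$ within $N$ periods with probability at least $\varepsilon e^{-kN(3a+2I(8a))}$.*

*Proof.* Let $y_i=p_i[S^0]$. While $V\ge v_1$, Lemma 8(c) gives $y_i<8a\le1/2$.

A sample with exactly $\lceil k/2\rceil$ ground draws has at most $2k/3$ draws in any trigger set. By (L1), all its best replies lie in the ground. So, while $V\geq v_1$, role $i$ plays in the ground with probability at least
$$(1-\varepsilon)y_{-i}^{\lceil k/2\rceil}(1-y_{-i})^{\lfloor k/2\rfloor}\ge(1-\varepsilon)y_{-i}^k.$$

Let $n$ be the least integer with $1-\beta^n\ge8a$. Then $n\le N\log2+1$, so $n+2\le N$ for large $N$. Require the following plays, stopping as soon as $V<v_1$:

* In period $0$, role 1 plays in the ground by mistake.
* In period $1$, role 2 plays in the ground.
* In each of the next $n$ periods, both roles play in the ground.

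By Lemma 8(c), these plays force $V<v_1$ by time $n+2$. Along them, $y_1\ge h$ at time $1$, both $y_i$ are at least $h/2$ at time $2$, and both are at least $1-\beta^t$ at time $2+t$. Their probability is therefore at least
$$\frac\varepsilon{|S|}(1-\varepsilon)^{2n+1}(h/2)^{3k}\prod_{t=1}^{n-1}(1-\beta^t)^{2k}.$$
By (4), the product is at least $e^{-2kNI(8a)}$. Since $\varepsilon\le a$, we have $(1-\varepsilon)^{2n+1}\ge e^{-4aN}\ge e^{-2akN}$. Finally, $(h/2)^{3k}/|S|\ge e^{-akN}$ for large $N$. ∎

### C.5 Completing the Proof

One step of the process is $p'=p+h(\vec1_s-p)$. Since $V$ is $C^1$ on a compact convex set,
$$N\big(V(p')-V(p)\big)=\nabla V(p)\cdot(\vec1_s-p)+o(1)$$
uniformly in $p$ and $s$. The left side is bounded in absolute value by a constant $K$ independent of $N$.

Let $f=\exp(N\min\{V,v_1\})$ and $\lambda=1-e^{-\kappa k/16}$. For large $N$,
$$P_\varepsilon f\le f-\lambda f\,\mathbf 1\{v_0\le V<v_1\}+e^{K+Nv_0}.\tag{14}$$
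On $\{v_0\le V<v_1\}$ this follows from Lemma 9. On $\{V\ge v_1\}$ it holds because $f$ is maximal there. On $\{V<v_0\}$ it follows from the bound $K$.

*Part 1.* Write $\mu=\mu^*_{\varepsilon,\beta}$. Integrating (14) gives
$$\mu(v\le V<v_1)\le\lambda^{-1}e^{K-N(v-v_0)}\qquad\text{for }v_0\le v<v_1.\tag{15}$$
On leaving $\{V\ge v_1\}$, the process lands in $\{v_1-K/N\le V<v_1\}$. Lemma 10, stationarity and a union bound over the exit time give
$$\mu(V\ge v_1)\,\varepsilon e^{-kN(3a+2I(8a))}\le N\lambda^{-1}e^{2K-N(v_1-v_0)}.$$
By (9),
$$v_1-v_0\ge c_k-k\big(9a+2I(a)\big).\tag{16}$$
Using (6) and $c_k>k$, we obtain for large $N$
$$\mu(V\ge v_1)\le\varepsilon^{-1}e^{-N(c_k-k(13a+4I(8a)))}\le\varepsilon^{-1}e^{-(1-\eta/2)c_kN}.$$

By Lemma 8(a), the event $p_{1,L}+p_{2,L}\ge\eta$ implies $V\ge k\eta/4\ge2v_0$. Apply (15) with $v=2v_0$. For $\varepsilon\ge e^{-(1-\eta)c_kN}$ and large $N$,
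$$\mu(p_{1,L}+p_{2,L}\ge\eta)\le\lambda^{-1}e^{K-akN}+e^{-\eta c_kN/2}\le e^{-aN}.$$

*Part 2.* A state supported on the ground has $V=\kappa k<v_0$. By (14), $f(p(t))-te^{K+Nv_0}$ is a supermartingale. Optional stopping bounds the probability of reaching $\{V\ge v_1\}$ by time $t$ by
$$(t+1)e^{K-N(v_1-v_0)}.$$
By (16) and (6), $v_1-v_0\ge(1-\eta/2)c_k$. For $t\le e^{(1-\eta)c_kN}$ and large $N$, the bound is thus at most $e^{-aN}$. Lemma 8(b) gives $B_\delta(\mathscr C)\subset\{V\ge v_1\}$, which completes the proof. ∎

## Appendix D. Proof of Proposition 3

### D.1 An Open Set of Ladders

Suppose that all payoffs differ from (3) by less than $\alpha/4$. If rung $j$ is a best reply to a sample with empirical distribution $\sigma$, comparison with strategy $0$ gives $\sigma[T_j]+\alpha/4>1-3\alpha/4$. This is (L1).

Against a pure strategy in $T_j$, rung $j$ earns more than $1-\alpha/4$ and every other strategy earns less. This gives (L2).

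### D.2 A Zero-Sum Ladder

Let $X=\{\mathsf r,\mathsf p,\mathsf s,\mathsf r'\}$ and $S^0=X\cup\{0\}$. The strategies in $X$ form a high-stakes Rock Paper Scissors game with a near copy of Rock. Put $q=4k$ and $M=(q+3)k$. Define a skew-symmetric payoff matrix by
$$\begin{aligned}
&u(\mathsf p,\mathsf r)=u(\mathsf p,\mathsf r')=u(\mathsf s,\mathsf p)=M,&&u(\mathsf r,\mathsf s)=kM,\\
&u(\mathsf r',\mathsf s)=kM+1,&&u(0,\mathsf r')=M+1,\\
&u(x,j)=q\quad(x\in X,\ 0\le j<L,\ (x,j)\ne(\mathsf r',0)),&&u(L,x)=1\quad(x\in X),\\
&u(j+1,j)=q+1\quad(0\le j<L),&&u(L,j)=q/2\quad(0\le j\le L-2).
\end{aligned}$$
All entries not determined by these and by skew-symmetry are zero.

The unique best replies to pure strategies are
$$\mathsf r\to\mathsf p\to\mathsf s\to\mathsf r'\to0\to1\to\cdots\to L\to L,$$
so (L2) holds. Equilibria of zero-sum games are interchangeable, so the strict equilibrium $(L,L)$ is the only one. To verify (L1), we compare total payoffs against a sample.

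*The sample contains a draw from $X$.* Count $\mathsf r'$ as $\mathsf r$, and let $n_{\mathsf r},n_{\mathsf p},n_{\mathsf s}$ be the resulting counts. The integers
$$kn_{\mathsf s}-n_{\mathsf p},\qquad n_{\mathsf r}-n_{\mathsf s},\qquad n_{\mathsf p}-kn_{\mathsf r}$$
sum to zero when weighted by $1,k,1$. They do not all vanish, since that would require at least $k+2$ draws. So one of them is at least one.

The total payoffs of $\mathsf r,\mathsf p,\mathsf s$ are at least $M$ times the respective integer, minus $k$. One of these strategies therefore earns at least $M-k=(q+2)k$. Every rung earns at most $(q+1)k$, so no rung is a best reply.

*The sample contains no draw from $X$.* Compare rung $j$ with $\mathsf r$. The payoff difference is $1$ against a draw in $T_j$, and at most $1-q/2$ against any other draw. If some draw lies outside $T_j$, the total difference is at most $k-q/2<0$. Hence rung $j$ is a best reply only if the whole sample lies in $T_j$. ∎
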